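# A Sharp $n^{1/3}$ Overshoot of the $H_\infty$ Gain in the Distributionally Robust LQR with White Nominal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon Wasserstein-2 distributionally robust LQR (DR-LQR) of Hajar, Kargin, Malik and Hassibi, with full information, linear time-invariant controllers and white nominal noise. This controller is usually described as interpolating between the LQR and the $H_\infty$ controller. We determine how badly that description can fail. On plants with $n$ states, the closed-loop $H_\infty$ norm of the DR-LQR can exceed that of the ordinary LQR by a factor of order $n^{1/3}$, already with a scalar input and a scalar disturbance. We prove a matching upper bound for any number of inputs and disturbances. Both bounds also hold for the minimum-entropy controller. If the true radius is $\Lambda\ge1$ times the design radius, the largest possible ratio between the worst-case expected costs of the DR-LQR and the LQR is of order $\min\{n^{2/3},\Lambda\}$. Our extremal plants have widely separated time scales, and we show that very slow modes are necessary to attain the order $n^{1/3}$.

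## I. Introduction

A controller designed for one disturbance model usually has to operate under another. The LQR, or $H_2$ controller, is optimal for white noise but may amplify some frequencies strongly. The $H_\infty$ controller minimizes the largest amplification, at a price in average cost.

Distributionally robust control offers a way to trade between the two. Hajar, Kargin, Malik and Hassibi [1] minimize the worst expected infinite-horizon cost over all disturbance laws, possibly correlated in time, within Wasserstein distance $r$ of white noise. Their controller tends to the LQR as $r\to0$ and to an $H_\infty$ controller as $r\to\infty$ [1, Remark 2]. On their benchmark, they report that it interpolates between the two at all frequencies. The same picture is given for the regret objective in [2], [3].

This suggests a stronger guarantee than [1] proves: that the worst-case gain of the DR-LQR is at most that of the LQR, at least up to a constant. Such a guarantee would be useful because the radius is seldom known. It would mean that a radius chosen too small does little harm compared with ignoring ambiguity. We show that no such guarantee holds, and we find the best one that does.

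### A. Contributions

All results concern full-information, linear time-invariant control with white nominal noise.

**a) Robustification Can Increase the Worst-Case Gain.** We construct stable plants with $n$ states, one input and one disturbance on which the $H_\infty$ norm of the DR-LQR is $\Omega(n^{1/3})$ times that of the LQR.

**b) A Matching Upper Bound.** The ratio is $O(n^{1/3})$ for every plant and radius. The constant is independent of the system matrices and of the input and disturbance dimensions.

**c) The Cost of Underestimating the Radius.** A DR-LQR designed for radius $r$ and evaluated at radius $\Lambda r$, with $\Lambda\ge1$, costs $\Theta(\min\{n^{2/3},\Lambda\})$ times as much as the LQR in the worst case.

**d) Comparison to Earlier Work.** We use the dual cost formula of [1], [2], and our construction runs the optimality conditions of [1] in reverse. We do not dispute their statements about the limits $r\to0$ and $r\to\infty$.

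The closest precedent concerns minimum-entropy control. Mustafa and Glover [4] conjectured that its closed-loop gain is monotone in the design level, and Ushida and Kimura [5] gave a counterexample. We know of no earlier result, for either controller, that determines the growth of the overshoot with $n$ or shows that it is unbounded. Martin and Belgioioso [6] bound the excess cost of finite-horizon Wasserstein control when the ball contains the true law. Lee et al. [7] bound the nominal cost of adversarially robust control. Our question concerns laws outside the design ball.

## II. Preliminaries and Problem Setup

### A. Notations

Transfer functions are written in the delay variable $\zeta=z^{-1}$ on the unit circle $\mathbb T$. We write $\int f$ for the mean of $f$ over $\mathbb T$ and $\hat f_j$ for its Fourier coefficients. Its causal part is $\{f\}_+=\sum_{j\ge0}\hat f_j\zeta^j$, and its strictly anticausal part is $\{f\}_-=f-\{f\}_+$.

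For matrices, $\|\cdot\|$, $|\cdot|_2$ and $|\cdot|_1$ are the operator, Frobenius and trace norms, and $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$. For functions, $\|f\|_\infty=\operatorname{ess\,sup}\|f\|$ and $\|f\|_2^2=\int|f|_2^2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

### B. Linear-Quadratic Control

The plant is
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^d,\ w_t\in\mathbb R^p,$$
with $(A,B_u)$ stabilizable and $B_w\neq0$. The stage cost is $x_t^\top Qx_t+u_t^\top u_t$ with $Q\succ0$. A controller is a causal time-invariant linear map $u=Kw$ whose closed loop $T_K:w\mapsto(Q^{1/2}x,u)$ is causal and bounded. The LQR $K_0$ minimizes $\|T_K\|_2$. We set
$$T_0=T_{K_0},\qquad h=\|T_0\|_\infty,\qquad h_2=\|T_0\|_2,$$
and write $A_K$ for the closed-loop state matrix of the LQR. The following parametrization is standard [9] and is verified in Appendix A.

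**Lemma 1.** *The closed loops are exactly the functions $T_K=T_0+VX$ with $X$ causal and bounded. Here $V^*V=I$, and $\Gamma=V^*T_0$ is strictly anticausal. Both $T_0$ and $\Gamma^*$ have realizations with state matrix $A_K$, and both $T_0$ and $\Gamma$ have $B_w$ as a right factor. With $E=\Gamma+X$ and $\Omega=T_0^*T_0-\Gamma^*\Gamma\succeq0$,*
$$T_K^*T_K=E^*E+\Omega.\tag{1}$$

### C. Distributionally Robust LQR Control

Let $\varphi_1(x)=-\log(1-x)$ and $\varphi_2(x)=x/(1-x)$ for $0\le x<1$, and let both be $+\infty$ for $x\ge1$. For $\nu\in\{1,2\}$ and $\gamma>0$, put
$$J^\nu_\gamma(K)=\gamma\int\operatorname{tr}\varphi_\nu(T_K^*T_K/\gamma).$$

Let $C(K,r)$ be the long-run average of the worst expected cost over Wasserstein-2 balls of radius $r\sqrt T$ at horizon $T$, centered at standard Gaussian white noise. Our starting point is the duality formula of [2, Theorem 5] and [1, Theorem 1]:
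$$C(K,r)=\min_{\gamma>0}\ \gamma r^2+J^2_\gamma(K).\tag{2}$$

**Definition 1.** A *DR-LQR controller* $K_r$ is a minimizer of $C(\cdot,r)$. A *minimum-entropy controller* at level $\gamma$ is a minimizer of $J^1_\gamma$ with finite value [4], [8].

Completing the square gives
$$\gamma\operatorname{tr}\varphi_2(T^*T/\gamma)=\sup_Z\ |TZ|_2^2-\gamma|Z-I|_2^2.\tag{3}$$
Hence the objective in (2) is convex and lower semicontinuous in $(\gamma,X)\in\mathbb R\times L^2$. Its sublevel sets are bounded, so $K_r$ exists. Our results hold for every minimizer. We also have
$$\|T_K\|_2^2+r^2\|T_K\|_\infty^2\le C(K,r)\le(\|T_K\|_2+r\|T_K\|_\infty)^2.\tag{4}$$
The lower bound uses $\varphi_2(x)\ge x$ and $\gamma\ge\|T_K\|_\infty^2$. For the upper bound, take $\gamma=\|T_K\|_\infty^2+\|T_K\|_\infty\|T_K\|_2/r$.

**Problem 1.** For $n\ge1$ and $\Lambda\ge1$, find the order of
$$\mathsf G(n)=\sup\frac{\|T_{K_r}\|_\infty}{\|T_0\|_\infty},\qquad \mathsf L(n,\Lambda)=\sup\frac{C(K_r,\Lambda r)}{C(K_0,\Lambda r)},$$
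where the suprema range over all $r>0$ and all plants with $n$ states and any $d,p$.

## III. Main Theoretical Results

**Theorem 2 (Upper Bound).** *There are absolute constants $c_1,c_2$ such that, for every plant, every $\nu\in\{1,2\}$ and every $\gamma\ge c_1n^{2/3}h^2$, the functional $J_\gamma^\nu$ has a unique minimizer $K$, and*
$$\|T_K-T_0\|_\infty\le c_2\,nh^3/\gamma.\tag{5}$$
*Consequently, every DR-LQR controller and every minimum-entropy controller satisfies $\|T_K\|_\infty\lesssim n^{1/3}h$.*

*Proof.* The first assertion is proved in Appendix C. For the second, each such controller minimizes some $J^\nu_\gamma$ with finite value, by (2) or by definition. If $\gamma\ge c_1n^{2/3}h^2$, use (5). Otherwise use $\|T_K\|_\infty^2\le\gamma$. ∎

**Remark 1.** The right side of (5) has the form of a first-order correction in $1/\gamma$. The theorem says that this estimate stays valid after the correction has become much larger than $T_0$ itself. It holds until the correction is comparable to the trivial bound $\sqrt\gamma$.

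**Theorem 3 (Lower Bound).** *For every integer $k\ge81$, there are a plant with $n=6k+2$, $d=p=1$, $A$ stable and $Q\succ0$, and a radius $r\ge2(3/k)^{2/3}$, such that*
$$\|T_{K_r}\|_\infty^2\ge\tfrac1{18}(k/3)^{2/3}\,\|T_0\|_\infty^2.$$
*There is also such a plant for which the minimum-entropy controller at level $1$ satisfies this inequality.*

The proof occupies Sections IV and V. We have not optimized the constants. The two theorems solve Problem 1.

**Corollary 4.** *For all $n\ge1$ and $\Lambda\ge1$,*
$$\mathsf G(n)\asymp n^{1/3},\qquad\mathsf L(n,\Lambda)\asymp\min\{n^{2/3},\Lambda\}.$$

*Proof.* Both quantities are nondecreasing in $n$, since stable states that are never excited can be appended. Both are at least $1$, since $K_r=K_0=0$ when $A$ is stable and $B_u=0$. The claim for $\mathsf G$ now follows from Theorems 2 and 3.

Put $r'=\Lambda r$. We have $\|T_{K_r}\|_2^2\le C(K_r,r)\le C(K_0,r')$. By (4) and Theorem 2,
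$$C(K_r,r')\le2\|T_{K_r}\|_2^2+2r'^2\|T_{K_r}\|_\infty^2\lesssim n^{2/3}C(K_0,r').$$
Next, let $\gamma$ attain (2) for $K_r$. Then $\gamma r^2+h_2^2\le C(K_r,r)\le(h_2+rh)^2$, so $\gamma\le h^2+2hh_2/r$. Therefore
$$\begin{aligned}C(K_r,r')&\le(h_2+rh)^2+\gamma(r'^2-r^2)\\&\le h_2^2+r'^2h^2+2\Lambda h_2r'h\le(1+\Lambda)\,C(K_0,r').\end{aligned}$$

For the lower bound, let $k$ be the largest integer with $6k+2\le n$ and $k\le3\Lambda^{3/2}$. If $k<81$, the bound $\mathsf L\ge1$ suffices. Otherwise take the plant and radius of Theorem 3. Then $r'\ge2$, and $h_2\le h$ because $p=1$. By (4),
$$\frac{C(K_r,r')}{C(K_0,r')}\ge\frac{r'^2\|T_{K_r}\|_\infty^2}{(3r'h/2)^2}\gtrsim k^{2/3}\gtrsim\min\{n^{2/3},\Lambda\}.\qquad∎$$

A large overshoot requires very slow modes.

**Proposition 5.** *Let $\rho<1$ be the spectral radius of $A_K$. Every DR-LQR controller and every minimum-entropy controller satisfies*
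$$\|T_K\|_\infty^2\lesssim h^2\log\frac{2n}{1-\rho}.$$

The proof is in Appendix D.

## IV. Constructing the Closed Loop in the Frequency Domain

We choose the solution first and then find a plant for which it is optimal. Fix $\nu\in\{1,2\}$.

### A. An Optimality Certificate

The next lemma is the sufficiency of the saddle-point conditions of [1], with a quadratic growth term. Its proof uses only the form (1).

**Lemma 6.** *Suppose that $\|T_K\|_\infty^2<\gamma$ and that $EM$ is strictly anticausal, where $M=(I-T_K^*T_K/\gamma)^{-\nu}$. Then every controller $\tilde K$, with parameter $\tilde X$, satisfies*
$$J^\nu_\gamma(\tilde K)\ge J^\nu_\gamma(K)+\|\tilde X-X\|_2^2.$$
*If moreover $\nu=2$, $p=1$ and $r=\|\sqrt M-1\|_2$, then $C(K,r)=\gamma r^2+J^2_\gamma(K)$ and*
$$C(\tilde K,r)\ge C(K,r)+\|\tilde X-X\|_2^2.$$

*Proof.* The function $EM$ is orthogonal to $\tilde X-X$, and $M\succeq I$. Hence (1) gives
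$$\int\operatorname{tr}M\,(T_{\tilde K}^*T_{\tilde K}-T_K^*T_K)\ge\|\tilde X-X\|_2^2.\tag{6}$$
Since $\varphi_\nu'(x)=(1-x)^{-\nu}$, the first claim follows from the tangent inequality for the convex function $\operatorname{tr}\varphi_\nu$.

For the second, take $Z=\sqrt M$ in (3). For every $\tilde\gamma$, this gives $\tilde\gamma r^2+J^2_{\tilde\gamma}(\tilde K)\ge\int M\,|T_{\tilde K}|_2^2$, with equality at $(\tilde\gamma,\tilde K)=(\gamma,K)$. Now apply (6). ∎

### B. A Cycle with a Net Drift

Take $\gamma=1$ and
$$\varepsilon=(3/k)^{1/3}\le\tfrac13,\qquad\tau_-=2\varepsilon^2,\qquad\tau_+=4\varepsilon^2.$$
For $\sigma\ge0$ and $0\le\tau<1$, let $\ell=\ell(\sigma,\tau)\ge1$ be the unique solution of
$$\ell^{-2/\nu}+\sigma\ell^{-2}=1-\tau.\tag{7}$$
Define a symmetric function $g_\tau\ge1$ by
$$\log g_\tau(s,s')=\frac2\pi\int_0^{\pi/2}\log\ell(s^2\cos^2\theta+s'^2\sin^2\theta,\tau)\,d\theta.$$

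We need two properties of $g_\tau$. First, the ratio $q=\ell(\sigma,\tau_+)/\ell(\sigma,\tau_-)$ is at least $1$, so (7) gives $1-\tau_+\ge q^{-2}(1-\tau_-)$. Thus $q^2\ge e^{\tau_+-\tau_-}$ and
$$g_{\tau_+}\ge e^{\varepsilon^2}g_{\tau_-}.\tag{8}$$
Second, differentiating (7) gives
$$0<\partial_\sigma\log\ell=\big(\tfrac2\nu\ell^{2-2/\nu}+2\sigma\big)^{-1}\le(1+2\sigma)^{-1}.$$
Since $2v/(1+2v^2)\le1$ for $v\ge0$, the function $\log g_\tau$ is $1$-Lipschitz in each argument.

We now define pairs $(s_j,\tau_j)$ for $0\le j\le4k$, starting from $(0,\tau_-)$. For $1\le i\le k$, the $i$-th cycle consists of the steps $j=4i-3,\dots,4i$:
$$(s,\tau_-)\to(s,\tau_+)\to(s+\varepsilon,\tau_+)\to(s+\varepsilon,\tau_-)\to(s+y,\tau_-).$$
Here $y\in(0,\varepsilon)$ is chosen so that
$$\frac{\varepsilon-y}{g_{\tau_-}(s+\varepsilon,s+y)}=\frac{\varepsilon}{g_{\tau_+}(s+\varepsilon,s)}=:m_i\in(0,\varepsilon].\tag{9}$$
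Such a $y$ exists: the left side exceeds the right at $y=0$ by (8), and it vanishes at $y=\varepsilon$.

By (8), (9) and the Lipschitz bound, $\log(1-y/\varepsilon)\le y-\varepsilon^2$. If $y\le\varepsilon^3/3$, the left side would be at least $-2\varepsilon^2/3$ and the right side less than that. So every cycle has $y>\varepsilon^3/3$, and
$$s_{4k}>k\varepsilon^3/3=1.\tag{10}$$

### C. One Time Scale for Each Step

For small $\delta>0$ and $1\le j\le4k$, put
$$b_j=\delta^j,\qquad\xi_j=1-b_j,\qquad\psi_j(\zeta)=\frac{b_j}{\zeta-\xi_j}.$$
Each $\psi_j$ is strictly anticausal, with $\psi_j(1)=1$. Define
$$S=\sum_j(s_j-s_{j-1})\psi_j,\qquad\Omega=\tau_0+\sum_j(\tau_j-\tau_{j-1})|\psi_j|^2.$$
The identity $|\zeta-\xi_j|^2=b_j^2+\xi_j|1-\zeta|^2$ shows that $1\ge|\psi_1|\ge|\psi_2|\ge\cdots$. Hence $\Omega$ is a convex combination of the $\tau_j$, and $2\varepsilon^2\le\Omega\le4\varepsilon^2$.

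Let $L$ be the outer function with $|L|=\ell(|S|^2,\Omega)$ on $\mathbb T$ and $L(0)>0$. This modulus is positive, real-analytic and invariant under $\zeta\mapsto\bar\zeta$. So $L^{\pm1}$ are analytic on the closed disk and have real coefficients. Set
$$E=S/L,\qquad X=\{E\}_+,\qquad\Gamma=\{E\}_-=\sum_{j\text{ even}}\frac{s_j-s_{j-1}}{L(\xi_j)}\,\psi_j.$$

By (7), $|E|^2+\Omega=1-|L|^{-2/\nu}<1$. Therefore $M=|L|^2$, and $EM=S\bar L$ is strictly anticausal. These are the hypotheses of Lemma 6. At $\zeta=1$, the value $x=|E|^2+\Omega$ satisfies $x\ge s_{4k}^2(1-x)^\nu\ge(1-x)^2$ by (10). Hence
$$|E(1)|^2+\Omega(1)>\tfrac13.\tag{11}$$
Although $E$ is large, its anticausal part is small.

**Lemma 7.** *For all sufficiently small $\delta$, $\|\Gamma\|_\infty^2<2\varepsilon^2$.*

*Proof.* Fix an even $j$. Then $\log L(\xi_j)$ is the Poisson integral of $\log\ell(|S|^2,\Omega)$ at $\xi_j$. Substitute $\zeta=e^{\mathrm ib_j\omega}$ and let $\delta\to0$. The Poisson density tends to $1/(\pi(1+\omega^2))$ pointwise, hence in $L^1$ by Scheffé's lemma.

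For $\omega\ne0$, the function $\psi_l$ tends to $1$ if $l<j$, to $1/(1+\mathrm i\omega)$ if $l=j$, and to $0$ if $l>j$. Since $\tau_j=\tau_{j-1}$,
$$|S|^2\to\frac{s_j^2+\omega^2s_{j-1}^2}{1+\omega^2},\qquad\Omega\to\tau_j.$$
The integrand is bounded uniformly in $\delta$. Putting $\omega=\tan\theta$ gives $L(\xi_j)\to g_{\tau_j}(s_j,s_{j-1})$. By (9), uniformly on $\mathbb T$,
$$\Gamma=\sum_{i=1}^km_i(\psi_{4i-2}-\psi_{4i})+o(1).$$

Now fix $\zeta$. All indices but at most one satisfy $|1-\zeta|\le\sqrt\delta\,b_j$ or $b_j\le\sqrt\delta\,|1-\zeta|$. In the first case $|1-\psi_j|\le\sqrt\delta$, and in the second $|\psi_j|\le2\sqrt\delta$. The indices of the first kind come first, then the exceptional index if there is one, then those of the second kind.

It follows that $\Gamma(\zeta)$ is within a uniform $o(1)$ of one of the values $0$, $m_i$, $m_i\psi_{4i-2}$ or $m_i(1-\psi_{4i})$. Since $|\psi_j|\le1$ and $|1-\psi_j|\le\xi_j^{-1/2}$, we obtain $\|\Gamma\|_\infty\le\varepsilon+o(1)$. ∎

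## V. Realizing the Construction by a Plant with a State-Space Structure

### A. A Semidefinite State Weight

Fix $\delta$ as in Lemma 7, so that $\Omega-|\Gamma|^2>0$. By the Fejér–Riesz theorem, $\Omega-|\Gamma|^2=|U|^2$, where $U$ is a real polynomial of degree at most $4k$ divided by $\prod_j(1-\xi_j\zeta)$. Let
$$\Theta=\zeta\prod_{j\text{ even}}\frac{\zeta-\xi_j}{1-\xi_j\zeta},$$
which has modulus one on $\mathbb T$. Consider the two outputs
$$y^{(1)}=\Theta u+\sqrt2\,\Theta\Gamma w,\qquad y^{(2)}=\zeta Uw.$$
As functions of $z$, both rows are real, stable and strictly proper. Their common denominators have degrees $2k+1$ and $4k+1$. Realizing each row in observable canonical form gives a plant with $6k+2$ states, stable $A$, and output $y=C_yx$.

For the weight $Q=C_y^\top C_y$ and every causal bounded $K$,
$$|T_K|_2^2=|K+\sqrt2\,\Gamma|^2+|U|^2+|K|^2=|\Gamma+\sqrt2K|^2+\Omega.$$
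This has the form (1). The LQR is $K_0=0$, and Lemma 7 gives $\|T_0\|_\infty^2<6\varepsilon^2$.

Let $K_\star=X/\sqrt2$. Write $\mathcal J=J_1^1$ if $\nu=1$, and $\mathcal J=C(\cdot,r)$ with $r=\||L|-1\|_2$ if $\nu=2$. In the latter case $|L|-1\ge\Omega$, so $r\ge2\varepsilon^2$. Lemma 6 and (11) give
$$\mathcal J(K)\ge\mathcal J(K_\star)+2\|K-K_\star\|_2^2,\qquad\|T_{K_\star}\|_\infty^2>\tfrac13.\tag{12}$$

### B. A Positive Definite State Weight

*Proof of Theorem 3.* Replace $Q$ by $Q+\mu I$ with $\mu>0$, keeping $r$ fixed. Let $\mathcal J^\mu$ be the new objective and $K^\mu$ any minimizer. Then $\mathcal J^\mu\ge\mathcal J$. Also $\mathcal J^\mu(K_\star)\to\mathcal J(K_\star)$ as $\mu\to0$, because $\|T_{K_\star}\|_\infty<1$ and we may take $\gamma=1$ in (2).

By (12), $K^\mu\to K_\star$ in $L^2$. Passing to subsequences that converge almost everywhere shows that the squared gain of $K^\mu$ exceeds $1/3$ for all small $\mu$.

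Since $A$ is stable, the stabilizing Riccati solution exists at $\mu=0$ and depends continuously on $\mu$. So the squared gain of the LQR stays below $6\varepsilon^2$ for small $\mu$. The ratio of the squared gains then exceeds $1/(18\varepsilon^2)=(k/3)^{2/3}/18$. ∎

## VI. A Four-State Example

Some overshoot already occurs in small plants without slow modes. Take $Q=I$ and
$$x_1^+=u,\qquad x_2^+=x_1-w,\qquad x_3^+=x_2+7w,\qquad x_4^+=x_3+7w.$$
Direct expansion gives (1) with $X=\sqrt5K$ and, for $\zeta=e^{\mathrm i\omega}$,
$$\sqrt5\,\Gamma=-3\bar\zeta+14\bar\zeta^2+7\bar\zeta^3,\qquad|T_0|_2^2=150+70\cos\omega-14\cos2\omega.$$
The maximum of $|T_0|_2^2$ is $206$, at $\zeta=1$.

For $\nu=2$ and large $\gamma$, the map $X\mapsto-\{E(M-1)\}_+$ is a contraction on the unit ball of the causal absolutely convergent Fourier series. Its fixed point is $-2\gamma^{-1}\{\Gamma|T_0|_2^2\}_++O(\gamma^{-2})$. Hence
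$$K=\frac{2}{5\gamma}(203-21\zeta)+O(\gamma^{-2}),\qquad|T_K(1)|_2^2=206+\frac{13104}{5\gamma}+O(\gamma^{-2}).$$
By Lemma 6, this is the DR-LQR for a radius that is continuous in $\gamma$, positive, and tends to $0$. So $\|T_{K_r}\|_\infty>\|T_0\|_\infty$ for every sufficiently small $r>0$.

## VII. Future Work

Three questions remain open. The first is the sharp dependence on $1-\rho$ in Proposition 5. The second is the size of the overshoot under colored nominal noise. The third is whether the exponent $1/3$ persists under measurement feedback.

## Appendix A. Definitions and Proof of Lemma 1

Let $P$ be the stabilizing solution of the LQR Riccati equation. Define
$$R_e=I+B_u^\top PB_u,\qquad K_x=R_e^{-1}B_u^\top PA,\qquad K_w=R_e^{-1}B_u^\top PB_w,$$
$$A_K=A-B_uK_x,\qquad\bar C=\begin{bmatrix}Q^{1/2}\\-K_x\end{bmatrix},\qquad\bar D=\begin{bmatrix}0\\I\end{bmatrix}.$$
Substitute $u=-K_xx-K_ww+R_e^{-1/2}v$. The map $X:w\mapsto v$ is causal and bounded exactly when $T_K$ is, and $T_K=T_0+VX$ with
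$$T_0=\bar C(zI-A_K)^{-1}(B_w-B_uK_w)-\bar DK_w,$$
$$V=\big(\bar C(zI-A_K)^{-1}B_u+\bar D\big)R_e^{-1/2}.$$
Expanding with the identities $P=A_K^\top PA_K+\bar C^\top\bar C$ and $B_u^\top PA_K+\bar D^\top\bar C=0$ gives $V^*V=I$ and
$$\Gamma=V^*T_0=R_e^{-1/2}B_u^\top(\zeta I-A_K^\top)^{-1}A_K^\top PB_w.$$
This function is strictly anticausal, so $X=0$ minimizes $\|T_K\|_2$. The remaining assertions follow from these formulas. ∎

## Appendix B. Three Estimates on the Disk

Let $dA$ be normalized area measure on the unit disk. For a continuous matrix function $f$ on $\mathbb T$ and $|\lambda|<1$, define
$$D_+f(\lambda)=\int\frac{2\bar\zeta\,f(\zeta)}{(1-\lambda\bar\zeta)^3}=\sum_{j\ge1}j(j+1)\hat f_j\lambda^{j-1},\qquad D_-f=\big(D_+(f^*)\big)^*.$$
Thus $D_+$ annihilates constants and strictly anticausal functions, while $D_-$ annihilates causal functions. We use the seminorms
$$[f]_1=\int\big(|D_+f|_1+|D_-f|_1\big)\,dA,$$
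$$[f]_2^2=\iint_{\mathbb T^2}\frac{|f(\zeta)-f(\eta)|_2^2}{|\zeta-\eta|^2}=\sum_j|j|\,|\hat f_j|_2^2.$$
Both are invariant under $f\mapsto f^*$.

Parts (i) and (iii) below belong to the theory of trace-class Hankel operators [10], [11]. Part (ii) is an elementary form of paralinearization [12]. We give proofs to show that the constants do not depend on the matrix sizes.

**Lemma 8.**

*(i) If $f$ is causal and has a stable realization of order $n$, then $[f]_2\le\sqrt n\|f\|_\infty$ and $[f]_1\lesssim n\|f\|_\infty$.*

*(ii) With $\eta=\lambda/|\lambda|$,*
$$D_\pm(f_1\cdots f_q)(\lambda)=\sum_jf_1(\eta)\cdots D_\pm f_j(\lambda)\cdots f_q(\eta)+e(\lambda),$$
*where*
$$\int|e|_1\,dA\lesssim\sum_{i<j}[f_i]_2[f_j]_2\prod_{l\ne i,j}\|f_l\|_\infty.$$

*(iii) If $G$ is bounded and strictly anticausal, then $\sup|\{fG\}_+|_1\le2\|G\|_\infty\int|D_+f|_1\,dA$.*

*Proof.* (i) The block Hankel matrix $H=(\hat f_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and norm at most $\|f\|_\infty$. Its Frobenius norm is $[f]_2$, which gives the first bound.

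Write $(1-x)^{-3/2}=\sum_ie_ix^i$, so that $e_i^2\lesssim i+1$. Then $D_+f(\lambda)=2\sum_{i,j}e_ie_j\lambda^{i+j}H_{ij}$. A term $\sigma uv^*$ of the singular value decomposition of $H$ contributes
$$2\sigma\Big(\sum_ie_i\lambda^iu_i\Big)\Big(\sum_je_j\lambda^jv_j^*\Big).$$
The first factor has squared $L^2(dA)$ norm $\sum_ie_i^2|u_i|_2^2/(i+1)\lesssim1$, and likewise the second. Apply Cauchy–Schwarz and sum the at most $n$ terms.

(ii) Put $\Delta f_j=f_j(\zeta)-f_j(\eta)$. Telescoping twice gives
$$(f_1\cdots f_q)(\zeta)=(f_1\cdots f_q)(\eta)+\sum_jf_1(\eta)\cdots\Delta f_j\cdots f_q(\eta)+\mathcal R,$$
$$|\mathcal R|_1\le\sum_{i<j}|\Delta f_i|_2|\Delta f_j|_2\prod_{l\ne i,j}\|f_l\|_\infty.$$
Apply $D_\pm$ in $\zeta$. Its kernel is scalar, with modulus $2|\zeta-\lambda|^{-3}$. Since $3|\zeta-t\eta|\ge|\zeta-\eta|+1-t$ for $0\le t\le1$, we have $\int_0^1|\zeta-t\eta|^{-3}dt\lesssim|\zeta-\eta|^{-2}$. Cauchy–Schwarz on $\mathbb T^2$ finishes the proof.

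(iii) Let $\tilde G(\lambda)=\sum_{j\ge1}\hat G_{-j}\bar\lambda^{j-1}$. This is the Poisson extension of $\zeta G$, so $\|\tilde G\|\le\|G\|_\infty$. For $j\ge1$ we have $\int D_+f(\lambda)\bar\lambda^{j-1}(1-|\lambda|^2)\,dA=\hat f_j$. Comparing Taylor coefficients gives, for $|\mu|<1$,
$$\{fG\}_+(\mu)=\int D_+f(\lambda)\,\tilde G(\lambda)\,\frac{1-|\lambda|^2}{1-\bar\lambda\mu}\,dA(\lambda).$$
The fraction has modulus at most $2$. ∎

## Appendix C. Proof of the Upper Bound

Scale $B_w$ by $\gamma^{-1/2}$. Then $\gamma=1$ and $\|T_0\|_\infty=\varepsilon$, where $\varepsilon$ is the original $h/\sqrt\gamma$. We must show that, if $n\varepsilon^3$ is below a small absolute constant, the minimizer is unique and $\|X\|_\infty\lesssim n\varepsilon^3$.

We have $\|\Gamma\|_\infty\le\varepsilon$ and $\|\Omega\|_\infty\le\varepsilon^2$. Apply Lemma 8(i) to $T_0$ and $\Gamma^*$, and then Lemma 8(ii) to $\Omega=T_0^*T_0-\Gamma^*\Gamma$. Together with $\operatorname{rank}T_0\le n$, this gives
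$$\begin{gathered}[\Gamma]_2\le\sqrt n\,\varepsilon,\qquad[\Gamma]_1\lesssim n\varepsilon,\qquad[\Omega]_2\lesssim\sqrt n\,\varepsilon^2,\qquad[\Omega]_1\lesssim n\varepsilon^2,\\|\Gamma|_2^2+|\Omega|_1=|T_0|_2^2\le n\varepsilon^2.\end{gathered}\tag{13}$$

Define
$$\Phi(E,\Omega)=E\big[(I-E^*E-\Omega)^{-\nu}-I\big].$$
The hypothesis of Lemma 6 is that $Y:=EM=E+\Phi$ is strictly anticausal, that is, $X=-\{\Phi\}_+$.

**Step 1: a truncated equation.** Fix a small absolute constant $a_0$, and assume $\varepsilon\le a_0$. On the set $\|E\|\le a_0$, $\|\Omega\|\le a_0^2$, the map $\Phi$ is $\frac12$-Lipschitz in each argument for $|\cdot|_2$. Let $\Pi$ be the Frobenius-nearest-point projection onto the convex set $\{\|E\|\le a_0\}$. It is $1$-Lipschitz. For $\theta\in[0,1]$, the equation
$$X_\theta=-\big\{\Phi(\Pi(\theta\Gamma+X_\theta),\theta^2\Omega)\big\}_+$$
has a unique causal solution in $L^2$, by contraction. It has real coefficients, and $X_0=0$.

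The solution is $1$-Lipschitz in each of the data $\theta\Gamma,\theta^2\Omega\in L^2$. The equation also commutes with rotations of $\mathbb T$. Comparing the data with their rotations therefore gives
$$[X_\theta]_2\le[\Gamma]_2+[\Omega]_2\lesssim\sqrt n\,\varepsilon,\qquad\|X_\theta'\|_2\le\|\Gamma'\|_2+\|\Omega'\|_2,\tag{14}$$
where the prime is the angular derivative. The map $\theta\mapsto X_\theta$ is continuous in $L^2$ and bounded in $W^{1,2}$. It is therefore continuous in the uniform norm.

In Steps 2–5 we prove that
$$a:=\varepsilon+\|X_\theta\|_\infty\le a_0\quad\Longrightarrow\quad\|X_\theta\|_\infty\lesssim n\varepsilon^3.\tag{15}$$
The scaled data obey the same bounds as $\Gamma$ and $\Omega$, so we drop $\theta$. Since $\|E\|_\infty\le a$, the truncation is inactive and $\{Y\}_+=0$.

**Step 2: the linearization.** At each point of $\mathbb T$, split the real derivative of $\Phi$ in $E$ as $\alpha+\beta$, where $\alpha$ is complex-linear and $\beta$ is conjugate-linear. Both have norm $\lesssim a^2$ as operators for $|\cdot|_1$. Define the complex-linear map
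$$\Xi=\alpha-\beta(I+\alpha)^{-1}\beta.$$

The function $\Phi$ is the gradient of $\frac12\operatorname{tr}[\varphi_\nu(E^*E+\Omega)-E^*E]$. So $\alpha+\beta$ is symmetric for $\langle\cdot,\cdot\rangle$. Conjugating it by multiplication with $\mathrm i$ gives $\alpha-\beta$, which is then symmetric too. Hence $\alpha$, $\beta$ and $\Xi$ are symmetric. Since $\Xi$ is also complex-linear,
$$\operatorname{tr}\big((\Xi\Gamma)^*\Gamma\big)\ \text{is real}.\tag{16}$$

**Step 3: $Y$ is close to $\Gamma+\Xi\Gamma$.** Give the letters $E,E^*,\Gamma,\Gamma^*$ weight $1$, and give $\Omega$ weight $2$. Both $\Phi$ and $\Xi\Gamma$ are series of words in these letters, all of weight at least $3$. In both series, the absolute coefficients of the words of weight $l$ sum to at most $c^l$, with $c$ absolute. For $\Phi$ this follows from the binomial series. For $\Xi\Gamma$ it follows from the Neumann series, since every factor $\alpha$ or $\beta$ raises the weight by at least $2$. Each word of $\Xi\Gamma$ contains the letter $\Gamma$ exactly once and does not contain $\Gamma^*$.

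Write $f\approx g$ if $\int|f-g|_1\,dA\lesssim an\varepsilon^2$. By (13) and (14), a letter of weight $j$ has $\|\cdot\|_\infty\le a^j$ and $[\cdot]_2\lesssim a^{j-1}\sqrt n\,\varepsilon$.

Apply Lemma 8(ii) to a word of weight $l$. The remainder, together with the terms in which $D_\pm$ falls on $\Omega$, contributes $\lesssim l^2a^{l-2}n\varepsilon^2$. For small $a_0$, these contributions sum to $\lesssim an\varepsilon^2$. Since $D_\pm(E^*)=(D_\mp E)^*$, we obtain
$$D_\pm\Phi\approx\alpha D_\pm E+\beta D_\mp E,$$
with $\alpha,\beta$ evaluated at $\lambda/|\lambda|$. Now $D_+E=D_+X$, $D_-E=D_-\Gamma$ and $D_+Y=0$. Hence
$$0\approx(I+\alpha)D_+X+\beta D_-\Gamma,\qquad D_-Y\approx(I+\alpha)D_-\Gamma+\beta D_+X.$$
Solving the first relation pointwise for $D_+X$ gives
$$[X]_1\lesssim a^2n\varepsilon,\qquad D_-Y\approx D_-\Gamma+\Xi D_-\Gamma.\tag{17}$$

In particular, $[E]_1\lesssim n\varepsilon$. Apply Lemma 8(ii) to the words of $\Xi\Gamma$. A term in which $D_-$ falls on $E$ or $E^*$ retains the factor $\Gamma$, so it contributes $\lesssim n\varepsilon\cdot\varepsilon\cdot a^{l-2}$. Thus $D_-(\Xi\Gamma)\approx\Xi D_-\Gamma$. By (17), the function
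$$W=Y-\Gamma-\Xi\Gamma=X+\Phi-\Xi\Gamma$$
satisfies $D_-W\approx0$. Put $\chi=\operatorname{tr}(W^*\Gamma)$. Lemma 8(iii) gives
$$\|\{\chi\}_+\|_\infty\lesssim an\varepsilon^3.\tag{18}$$

**Step 4: a pointwise identity.** Let $f=\operatorname{tr}(Y^*X)$. Since $Y$ is strictly anticausal, $\hat f_j=0$ for $j\le0$. Moreover,
$$f+\chi=\operatorname{tr}(ME^*E)-|\Gamma|_2^2-\operatorname{tr}\big((\Xi\Gamma)^*\Gamma\big)$$
is real, by (16). Therefore $\hat f_j+\hat\chi_j=\overline{\hat\chi_{-j}}$ for $j\ge1$, which gives
$$f-\bar\chi=\hat\chi_0-\{\chi\}_+-\overline{\{\chi\}_+}.$$
By (18), $|f-\bar\chi|\lesssim an\varepsilon^3$ on $\mathbb T$.

On the other hand, $Y=\Gamma+X+\Phi$ and $\Phi=(X+\Gamma)(M-I)$. Hence
$$\begin{aligned}\operatorname{Re}(f-\bar\chi)&=|X|_2^2+\langle\Phi,X-\Gamma\rangle+\langle\Xi\Gamma,\Gamma\rangle\\&=|X|_2^2+\operatorname{tr}\big((M-I)X^*X\big)-\operatorname{tr}\big((M-I)\Gamma^*\Gamma\big)+\langle\Xi\Gamma,\Gamma\rangle.\end{aligned}$$
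In the last line, the second term is nonnegative. Every word in the last two terms contains $\Gamma$ and $\Gamma^*$. It also contains either an $\Omega$ or two letters from $\{E,E^*\}$. By Hölder's inequality and (13), these two terms are at most a constant times
$$\varepsilon^2\big(|E|_2^2+|\Omega|_1\big)\lesssim\varepsilon^2|X|_2^2+n\varepsilon^4$$
in absolute value. Absorbing $\varepsilon^2|X|_2^2$, we conclude that
$$\|X\|_\infty^2\lesssim an\varepsilon^3.\tag{19}$$

**Step 5: proof of (15).** If $\|X\|_\infty\ge\varepsilon$, then $a\le2\|X\|_\infty$, and (19) gives the claim. Otherwise $a\le2\varepsilon$. Lemma 8(iii) with $G=\bar\zeta I$, the identity $\hat X_0=-\hat\Phi_0$, and (17) then give
$$\|X\|_\infty\le\|\Phi\|_\infty+2[X]_1\lesssim a^3+a^2n\varepsilon\lesssim n\varepsilon^3.$$

**Step 6: continuation.** When $n\varepsilon^3$ is small enough, (15) shows that $a\le a_0$ implies $a\le a_0/2$. The quantity $a$ is continuous in $\theta$ and equals $\varepsilon$ at $\theta=0$. So $a\le a_0/2$ at $\theta=1$. Then $X_1$ solves the untruncated equation and has $\|T_K\|_\infty\le a<1$. By Lemma 6 it is the unique minimizer, and (15) is the bound (5). ∎

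## Appendix D. Proof of Proposition 5

We use the following inequality from [13]. If $f=q/\prod_{j=1}^n(1-\xi_j\zeta)$, where $q$ is a polynomial of degree at most $n$ and $|\xi_j|<1$, then on $\mathbb T$
$$|f'(\zeta)|\le\|f\|_\infty\sum_j\frac{1-|\xi_j|^2}{|1-\xi_j\zeta|^2}.$$

Keep the scaling of Appendix C, and put $\kappa=2n/(1-\rho)$. Apply the inequality to $u^*T_0v$ and $u^*\Gamma^*v$ for unit vectors $u,v$. This gives $\|T_0'\|_\infty,\|\Gamma'\|_\infty\le\kappa\varepsilon$. These derivatives have rank at most $n$, so (14) gives $\|X_\theta'\|_2\lesssim\sqrt n\,\kappa\varepsilon$. For a suitable integer $m\asymp n\kappa^2$, the part of the Fourier series of $X_\theta$ beyond index $m$ has uniform norm at most $\|X_\theta'\|_2/\sqrt m\le\varepsilon$.

When $a\le a_0$, the remaining part is the convolution of $-\Phi$ with $\sum_{j=0}^m\zeta^j$. This kernel has $L^1$ norm $\lesssim\log\kappa$. Hence $a\le2\varepsilon+ca^3\log\kappa$, with $c$ absolute.

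If $\varepsilon^2\log\kappa$ is small enough, $a\le4\varepsilon$ therefore implies $a\le3\varepsilon$. Continuation in $\theta$ and Lemma 6 show that the minimizer has gain at most $3\varepsilon$. In the original units, $\|T_K\|_\infty\le3h$ whenever $\gamma$ exceeds a constant times $h^2\log\kappa$. For smaller $\gamma$, use $\|T_K\|_\infty^2\le\gamma$. ∎
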